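# Integrality Gap $\sqrt{\log n}$, up to a $\sqrt{\log^* n}$ Factor, for Min Multicut with Nonnegative Vectors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SDP relaxation of MIN MULTICUT with triangle inequalities has integrality gap $\Omega(\log n)$, even if its metric must embed in $\ell_1$ and all inner products must be nonnegative [1]. We show that if the *coordinates* of the vectors must be nonnegative, the gap for $m$ source–sink pairs is $O(\sqrt{\log m\,\log^* m})$. It is also $\Omega(\sqrt{\log m})$, with or without the $\ell_1$ constraint.

Given the vectors, our rounding runs in expected polynomial time. The relaxation itself, like the one with the $\ell_1$ constraint, is not known to be efficiently solvable. We deduce a similar upper bound for the nonnegative relaxation of CORRELATION CLUSTERING, and an approximate min–max theorem for multicuts in terms of flows and eigenvalues.

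**Keywords:** Min Multicut, Min UnCut, Correlation Clustering, completely positive matrices

## 1. INTRODUCTION

This paper determines, up to a factor of $O(\sqrt{\log^* n})$, the integrality gap of the relaxation of MIN MULTICUT by nonnegative vectors.

DEFINITION 1 (MIN MULTICUT). *We are given an $n$-vertex graph $G=(V,E)$ with capacities $c_e\ge 0$, and $m\ge2$ source–sink pairs of distinct vertices. The members of the pairs are called terminals. We seek a partition of $V$ that separates every pair and minimizes the total capacity of the cut edges. We denote this minimum by $OPT$.*

Garg, Vazirani and Yannakakis [12] proved that the LP relaxation of this problem has gap $\Theta(\log m)$. For several related problems, semidefinite programming does better. Agarwal, Charikar, Makarychev and Makarychev [1] used the theorem of Arora, Rao and Vazirani [2] to approximate MIN UNCUT and MIN 2CNF DELETION within $O(\sqrt{\log n})$.

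They also showed that the corresponding SDP for MIN MULTICUT has gap $\Omega(\log n)$. This gap survives the intractable requirement that the squared distances embed in $\ell_1$. It further survives the requirement that $\langle v_i,v_j\rangle\ge0$ for all $i,j$ [1, Observation 6.4].

The intended solution assigns a standard basis vector to each part. It therefore has a stronger property than the last one: all its vectors lie in the nonnegative orthant. Gram matrices of such vectors are called *completely positive* [5]. We ask what happens to the gap if this property is imposed.

We prove that the gap falls to $O(\sqrt{\log m\log^* m})$ (Theorem 3.1), and that it remains $\Omega(\sqrt{\log m})$ (Theorem 6.1). Here $\log^* m$ is the number of times $\log_2$ must be applied to $m$ to reach a value at most 1. Thus the obstacle found in [1] comes from the difference between nonnegative inner products and nonnegative vectors. To our knowledge, no bound below $O(\log m)$ was known for this relaxation.

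The result has two limitations. We do not know whether the factor $\sqrt{\log^* m}$ is needed. We also do not obtain a better polynomial-time approximation for MIN MULTICUT, since optimization over completely positive matrices is NP-hard in general [16].

The closest earlier roundings are the following.

- Barak et al. [4] round nonnegative vectors by squaring their coordinates and applying correlated sampling [15]. This separates orthogonal vectors with certainty. However, it cuts an edge with probability $O(|v_i-v_j|)$, while the relaxation pays only $|v_i-v_j|^2$.
- The orthogonal separators of [9] cut an edge with probability $O(\sqrt{\log n\log(1/\varepsilon)})\,|v_i-v_j|^2$ and leave an orthogonal pair together with probability $O(\varepsilon)$. Taking $\varepsilon$ of order $1/m$ gives no gain over the LP.

The effect of intractable constraints has also been studied for VERTEX COVER, where the $\ell_1$ constraint makes the SDP exact [14]. For SPARSEST CUT, the SDP gap is now known to be $\Theta(\sqrt{\log n})$ with general demands [7, 19] and nearly that with uniform demands [20]. That problem does not require every pair to be separated.

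Our first tool is a smoothing lemma. It combines Ball's duality argument for Lipschitz maps [3] with the relation between the speed and the entropy of a random walk [6, 11, 22]. Random walks are used in related ways in [17, 21]. We claim no priority for these ingredients. From [4] we take the squaring of coordinates and the fact that $k$ independent samples cost only a factor of $\sqrt k$. The main new step is a multiscale voting scheme, which restores the exact separation that smoothing destroys.

In Section 2, we illustrate the smoothing lemma on MIN UNCUT. In Section 3, we present the relaxation for MIN MULTICUT and sketch the rounding. Section 4 contains the algorithms and their analysis. Section 5 treats CORRELATION CLUSTERING and the min–max theorem. Section 6 proves the lower bound.

## 2. ROUNDING FOR MIN UNCUT

We write $|\cdot|$ for the Euclidean norm. A *semimetric* is a metric in which distinct points may be at distance zero. We treat convex programs as solved exactly, as is customary. The following lemma is proved in Section 4.2.

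LEMMA 2.1 (SMOOTHING). *Let $d$ be a semimetric on a finite set $V$, and let $T\subseteq V$ have size $\tau\ge2$. Suppose that vectors $v_i\in\mathbb R^A$ $(i\in T)$ satisfy $|v_i-v_j|^2\le d(i,j)$. Then for every $\eta>0$ there are vectors $u_i\in\mathbb R^A$ $(i\in V)$ such that*
$$|u_i-v_i|\le\eta\quad(i\in T),\qquad |u_i-u_j|\le\frac{\sqrt{\ln\tau}}{4\eta}\,d(i,j)\quad(i,j\in V).$$

These constraints are convex, so the vectors $u_i$ can be found in polynomial time.

For MIN UNCUT, one application of the lemma suffices. An instance has literals $b_i$ for $i\in V=\{\pm1,\dots,\pm n\}$, where $b_{-i}=\bar b_i$. It also has a set $E$ of constraints $b_i=b_j$, and we wish to violate as few of them as possible. The SDP of [1] minimizes $\frac14\sum_{(i,j)\in E}|v_i-v_j|^2$ over unit vectors such that $v_{-i}=-v_i$ and $d(i,j)=|v_i-v_j|^2$ is a semimetric.

The next observation recovers the ratio of [1] with an explicit constant.

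OBSERVATION 2.2. *A feasible SDP solution can be rounded to an assignment whose expected cost is at most $2\sqrt{\ln 2n}$ times the value of the solution.*

PROOF. Apply Lemma 2.1 with $T=V$ and $\eta=1/2$. Replace $u_i$ by $(u_i-u_{-i})/2$. This preserves both conclusions of the lemma, so $u_{-i}=-u_i$ and $|u_i|\ge1/2$.

Round with a random hyperplane [13]. If $\theta$ is the angle between $u_i$ and $u_j$, the constraint $(i,j)$ is violated with probability
$$\frac\theta\pi\le\sin\frac\theta2\le|u_i-u_j|\le2\sqrt{\ln 2n}\cdot\frac{d(i,j)}4.\qquad\square$$

## 3. ROUNDING FOR MIN MULTICUT

The *nonnegative relaxation* is the following program. Its vectors may have any finite set $A$ of coordinates.

$$\begin{aligned}
\min\ &\frac12\sum_{(i,j)\in E}c_{ij}|v_i-v_j|^2\\
\text{s.t. }&|v_i|=1&&\forall i\in V\\
&\langle v_i,v_j\rangle=0&&\text{for every source–sink pair }(i,j)\\
&|v_i-v_j|^2\le|v_i-v_l|^2+|v_l-v_j|^2&&\forall i,j,l\in V\\
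&v_i(a)\ge0&&\forall i\in V,\ a\in A
\end{aligned}$$

Assigning a different standard basis vector to each part of a multicut shows that the optimum is at most $OPT$.

THEOREM 3.1. *There is a randomized algorithm which, given the coordinates of a feasible solution, finds a multicut in expected polynomial time. It cuts each edge $(i,j)$ with probability*
$$O\big(\sqrt{\log m\,\log^*m}\big)\,|v_i-v_j|^2.$$
*In particular, the nonnegative relaxation has integrality gap $O(\sqrt{\log m\log^* m})$.*

We first describe the algorithm informally. Call a coordinate $a$ *forbidden* for a terminal $i$ if $v_i(a)=0$. By nonnegativity and orthogonality, every coordinate is forbidden for at least one member of each source–sink pair.

We smooth the vectors with a small constant $\eta$, square the coordinates, and let each vertex sample a coordinate by correlated sampling. This cuts edges with the desired probability. But a terminal now draws a forbidden coordinate with constant probability.

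To locate these errors, we smooth with a geometric sequence of values of $\eta$. Two consecutive smoothings differ by a map of norm $O(\eta)$ and Lipschitz constant $O(\sqrt{\log m}/\eta)$. The square of this map has mass $O(\eta^2)$, and its Lipschitz constant in $\ell_1$ is $O(\sqrt{\log m})$. So errors at fine scales are rare, yet every scale is equally expensive to correct.

We therefore draw $k$ coordinates and ask only that fewer than half of them be forbidden. We group the scales into $O(\log^*m)$ blocks. In each block except the first, we ignore single errors and penalize only pairs of errors. A pair is cheap to penalize, because the cost of one error is multiplied by the small probability of the other. At most one error per block escapes, so $k=O(\log^*m)$ is enough.

REMARK 3.1. *Some forbidden coordinates must be tolerated.* Let $V=A=\mathbb Z_n$, let $|t|$ denote cyclic distance to 0, and set $f(t)=\ln(1+|t|)$. Then $|f|^2=\Theta(n\ln^2n)$.

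For $1\le s\le n/2$ we have $|f(\cdot+s)-f|^2=O(s)$. Indeed, a term with $|t|\ge2s$ is at most $4s^2/|t|^2$, and the other terms total $O\big(\sum_{|t|\le3s}\ln^2\frac{1+3s}{1+|t|}\big)=O(s)$.

Hence the unit vectors $v_i(a)=f(i-a)/|f|$ satisfy $|v_i-v_j|^2\le d(i,j)$ for a cycle metric $d$ with edge length $O(1/(n\ln^2n))$. No coordinate is positive on all of $V$. So a random labeling that avoids forbidden coordinates cuts some edge $(i,i+1)$ with probability at least $1/n=\Omega(\ln^2n)\,d(i,i+1)$.

## 4. TECHNICAL DETAILS

We fix notation, prove the smoothing lemma, and then construct the partition.

### 4.1 Definitions

DEFINITION 2. *A nonnegative representation consists of a semimetric $d$ on an $n$-point set $V$, a set $T\subseteq V$ of $\tau\ge2$ terminals, and nonnegative unit vectors $v_i\in\mathbb R^A$ $(i\in T)$ such that $|v_i-v_j|^2\le d(i,j)$ for all $i,j\in T$.*

DEFINITION 3. *A tuple $\mathbf a=(a_1,\dots,a_k)$ of coordinates is good for a terminal $i$ if $v_i(a_r)>0$ for more than $k/2$ indices $r$. Otherwise it is bad for $i$.*

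OBSERVATION 4.1. *If one tuple is good for both $i$ and $j$, then $\langle v_i,v_j\rangle>0$.*

PROOF. Two strict majorities share an index $r$, and $\langle v_i,v_j\rangle\ge v_i(a_r)v_j(a_r)>0$. □

Squares, minima and positive parts of vectors are taken coordinatewise. For a map $f:i\mapsto f_i$ on $(V,d)$, let $\mathrm{Lip}_1(f)$ and $\mathrm{Lip}_2(f)$ be its Lipschitz constants into $\ell_1$ and $\ell_2$. Let $\mathrm{mass}(f)=\max_i\|f_i\|_1$.

We use three estimates:
$$\mathrm{Lip}_1(f^2)\le2\max_i|f_i|\cdot\mathrm{Lip}_2(f),\tag{1}$$
$$\mathrm{Lip}_1(f\otimes g)\le\mathrm{Lip}_1(f)\,\mathrm{mass}(g)+\mathrm{mass}(f)\,\mathrm{Lip}_1(g),\tag{2}$$
$$\mathrm{Lip}_1\big((f^2)^{\otimes \ell}\big)\le2\sqrt\ell\;\mathrm{Lip}_2(f)\quad\text{if all }|f_i|=1.\tag{3}$$
The first is Cauchy–Schwarz and the second is the triangle inequality. For the third, apply (1) to $f^{\otimes\ell}$ and note that
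$$|f_i^{\otimes\ell}-f_j^{\otimes\ell}|^2=2-2\langle f_i,f_j\rangle^\ell\le\ell\,|f_i-f_j|^2.$$

### 4.2 Smoothing

Let $\pi$ be a positive probability vector on $V$. Let $w_{ij}=w_{ji}>0$ be weights on pairs of distinct points. Define
$$(\mathcal Lf)(i)=\frac1{\pi_i}\sum_{j\ne i}w_{ij}\big(f(i)-f(j)\big),\qquad Q=\sum_{i<j}w_{ij}\,d(i,j)^2.$$
In $L_2(\pi)$ we have
$$\langle f,\mathcal Lg\rangle_\pi=\sum_{i<j}w_{ij}(f(i)-f(j))(g(i)-g(j)),$$
so $\mathcal L$ is self-adjoint and positive semidefinite. Let $X_t$ be the stationary Markov chain with transition operators $e^{-t\mathcal L}$, and let $H(\pi)=\sum_i\pi_i\ln(1/\pi_i)$.

LEMMA 4.2. $\ \mathbb E\,d(X_0,X_1)\le\sqrt{Q\,H(\pi)}$.

This is a form of the speed–entropy inequality [6, 11, 22]. With $O(\log n)$ in place of $H(\pi)$, it also follows from the Markov type of $\ell_p$ [18]. Appendix A contains a proof.

PROOF OF LEMMA 2.1. Let $K=\sqrt{\ln\tau}/(4\eta)$, and let $C$ be the convex hull of the given vectors. For $i\notin T$, choose $v_i\in C$ arbitrarily. Define
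$$\Phi(\pi,w)=\min_{u\in C^V}\Big(\sum_i\pi_i|u_i-v_i|^2+\sum_{i<j}w_{ij}|u_i-u_j|^2\Big).$$
The constraints $|u_i-v_i|^2\le\eta^2$ and $|u_i-u_j|^2\le K^2d(i,j)^2$ are convex, and $C^V$ is compact and convex. By the minimax theorem, it suffices to prove
$$\Phi(\pi,w)\le\eta^2\sum_i\pi_i+K^2Q$$
for all $w\ge0$ and all $\pi\ge0$ supported on $T$. If $\pi=0$, a constant $u$ gives this. Otherwise we scale $\pi$ and $w$ so that $\sum_i\pi_i=1$.

We first bound $\Phi$ when $\pi$ is a positive probability vector on all of $V$ and $w$ is positive. Take $u=e^{-\mathcal L}v$, which belongs to $C^V$. For $\lambda\ge0$, the inequality $\lambda\le e^\lambda-1$ gives
$$(1-e^{-\lambda})^2+\lambda e^{-2\lambda}\le1-e^{-\lambda}.$$
Expanding each coordinate of $v$ in eigenvectors of $\mathcal L$, we obtain
$$\Phi(\pi,w)\le\langle v,(I-e^{-\mathcal L})v\rangle_\pi=\tfrac12\,\mathbb E\,|v_{X_0}-v_{X_1}|^2.$$
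The squared distance is at most $d(X_0,X_1)$ when both points are terminals. Therefore Lemma 4.2 yields
$$\Phi(\pi,w)\le\tfrac12\sqrt{Q\,H(\pi)}+\mathrm{diam}(C)^2\,\pi(V\setminus T).$$

Both sides are continuous in $(\pi,w)$. So the inequality holds for every probability vector $\pi$ and every $w\ge0$. If $\pi$ is supported on $T$, then $H(\pi)\le\ln\tau$, and
$$\Phi(\pi,w)\le\tfrac12\sqrt{Q\ln\tau}=2\eta K\sqrt Q\le\eta^2+K^2Q.\qquad\square$$

### 4.3 Weighting Algorithm

Fix a nonnegative representation. Add to $A$ one spare coordinate on which all $v_i$ vanish. We use the parameters
$$\Lambda=\sqrt{\ln\tau},\qquad R=\log^*\tau,\qquad k=4R,\qquad S=\lceil\log_2\tau\rceil,\qquad\eta_s=8^{-s}/100.$$

Let $s_{-1}=0$, $s_0=\lceil\log_2k\rceil$, and $s_b=2^{s_{b-1}}$ for $1\le b\le R$. Since $s_R\ge\tau\ge S$, the blocks
$$B_b=\{s:\ s_{b-1}<s\le s_b,\ s\le S\}\qquad(0\le b\le R)$$
partition $\{1,\dots,S\}$. Some blocks may be empty. The integers $s_b$ increase strictly, so
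$$\sum_{b=1}^R2^{-s_{b-1}}\le2\cdot 2^{-s_0}\le\frac2k.\tag{4}$$

ALGORITHM 1 (WEIGHTING THE TUPLES).

*Input: a nonnegative representation.*

*Output: product distributions $P_i$ on $A^k$ and efficiently evaluable functions $0\le F_i\le P_i$ $(i\in V)$ such that*

*i. $\|F_i\|_1\ge1/2$ for all $i\in V$;*

*ii. $\mathrm{Lip}_1(F)=O(\sqrt k\,\Lambda)$;*

*iii. for each terminal $i$, the sum of $F_i$ over the tuples that are bad for $i$ is at most $1/(4\tau)$.*

1. Apply Lemma 2.1 in the original coordinates with $\eta=\eta_0/2$, obtaining vectors $x_i$. Put $(1-2|x_i|)_+$ in the spare coordinate and normalize the result to a unit vector $u^0_i$. Let $p_i=(u_i^0)^2$.

2. For $1\le s\le S$, apply Lemma 2.1 with $\eta=\eta_s$, obtaining vectors $u^s_i$. Let $z^s_i$ be the projection of $u^s_i-u^{s-1}_i$ onto the ball of radius $2\eta_{s-1}$ about the origin.

3. For $0\le b\le R$, let
$$h^b_i=\min\Big(p_i,\ 4\sum_{s\in B_b}s^2(z^s_i)^2\Big).$$

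4. Let $P_i=p_i^{\otimes k}$. Obtain $P_i^{r}$ from $P_i$ by replacing factor $r$ with $h_i^0$. For $b\ge1$ and $r<r'$, obtain $P_i^{b,r,r'}$ from $P_i$ by replacing both factors $r$ and $r'$ with $h^b_i$.

5. Return $P_i$ and $F_i$, where
$$N_i=\sum_{r=1}^kP_i^r+\sum_{b=1}^R\sum_{r<r'}P_i^{b,r,r'},\qquad F_i=\Big(P_i-\frac4kN_i\Big)_+.$$

ANALYSIS. In Step 1, every vector has length at least $1/3$ before normalization, and normalization is 3-Lipschitz on such vectors. At a terminal, the spare coordinate is zero and normalization moves $x_i$ by at most $\eta_0/2$. Thus, for all $0\le s\le S$,
$$\mathrm{Lip}_2(u^s)=O(\Lambda/\eta_s),\qquad|u_i^s-v_i|\le\eta_s\quad(i\in T).$$

The projection in Step 2 is 1-Lipschitz, and it has no effect at terminals. By (1),
$$\mathrm{mass}\big((z^s)^2\big)\le4\eta_{s-1}^2,\qquad\mathrm{Lip}_1\big((z^s)^2\big)=O(\Lambda),\qquad\mathrm{Lip}_1(p)=O(\Lambda).$$
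Since $s^2\le4^{s-1}$ for integers $s\ge1$, we get
$$\mathrm{mass}(h^b)\le\frac{16}{10^4}\sum_{s>s_{b-1}}16^{-(s-1)}\le\frac{16^{-s_{b-1}}}{500}.\tag{5}$$
The Lipschitz constant of a minimum of two maps is at most the sum of their constants. Hence
$$\mathrm{Lip}_1(h^b)=O(s_b^3\Lambda).\tag{6}$$

*Property i.* By (4) and (5),
$$\|N_i\|_1\le\frac k{500}+\frac{k^2}2\sum_{b=1}^R\frac{2^{-s_{b-1}}}{500}\le\frac k{250}.$$
So $\|F_i\|_1\ge1-4/250\ge1/2$.

*Property ii.* By (3), $\mathrm{Lip}_1(p^{\otimes\ell})=O(\sqrt k\Lambda)$ for all $\ell\le k$. Since $s_0^3=O(\sqrt k)$, estimates (2) and (6) give $\mathrm{Lip}_1(P^r)=O(\sqrt k\Lambda)$.

For $b\ge1$ we have $s_b^3=8^{s_{b-1}}$ and $\sqrt k\le2^{s_{b-1}}$. Therefore
$$\mathrm{Lip}_1(P^{b,r,r'})\le2\,\mathrm{mass}(h^b)\,\mathrm{Lip}_1(h^b)+\mathrm{mass}(h^b)^2\cdot O(\sqrt k\Lambda)=O(2^{-s_{b-1}}\Lambda).$$
Summing and using (4), we obtain
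$$\mathrm{Lip}_1(N)=k\cdot O(\sqrt k\Lambda)+k^2\cdot O(\Lambda/k).$$
Taking positive parts does not increase distances, so $\mathrm{Lip}_1(F)=O(\sqrt k\Lambda)$.

*Property iii.* Fix a terminal and omit it from the notation. We have $u^0=u^S-\sum_{s=1}^Sz^s$. Since $\sum_s s^{-2}\le2$, Cauchy–Schwarz gives
$$p(a)\le2u^S(a)^2+4\sum_{s=1}^Ss^2z^s(a)^2.$$

Let $e(a)=2u^S(a)^2$ if $v(a)=0$, and let $e(a)=0$ otherwise. Then $\|e\|_1\le2|u^S-v|^2\le2\eta_S^2$. We claim that
$$p(a)\le e(a)+\sum_{b=0}^Rh^b(a)\qquad\text{whenever }v(a)=0.\tag{7}$$
This is immediate if some $h^b(a)$ equals $p(a)$. Otherwise every minimum in Step 3 is attained by its second argument, and (7) is the preceding inequality.

Now let $\mathbf a$ be a bad tuple with $P(\mathbf a)>0$. Write
$$\beta^b_r=h^b(a_r)/p(a_r)\in[0,1],\qquad\varepsilon_r=e(a_r)/p(a_r).$$
Any numbers $\beta_r\in[0,1]$ satisfy
$$\sum_r\beta_r\le1+\sum_{r<r'}\beta_r\beta_{r'}.$$
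Indeed, both sides are multilinear, and at a 0–1 point with $\ell$ ones the inequality reads $\ell\le1+\binom\ell2$.

Inequality (7) applies to at least $k/2$ entries of $\mathbf a$. Hence
$$\frac k2\le\sum_r\varepsilon_r+\sum_r\beta_r^0+\sum_{b=1}^R\Big(1+\sum_{r<r'}\beta^b_r\beta^b_{r'}\Big)=\sum_r\varepsilon_r+R+\frac{N(\mathbf a)}{P(\mathbf a)}.$$
As $R=k/4$, this implies
$$F(\mathbf a)\le\frac4kP(\mathbf a)\sum_r\varepsilon_r.$$
For each $r$, the sum of $P(\mathbf a)\varepsilon_r$ over all tuples with $P(\mathbf a)>0$ is at most $\|e\|_1$. Thus the bad tuples have total weight at most $4\|e\|_1\le8\eta_S^2\le1/(4\tau)$. □

### 4.4 Partitioning

We now apply correlated sampling [15] to the functions $F_i$, without enumerating $A^k$.

ALGORITHM 2 (PARTITIONING).

*Input: a nonnegative representation.*

*Output: a random partition of $V$ such that*

*i. any $i,j\in V$ are separated with probability $O(\sqrt{\log\tau\log^*\tau})\,d(i,j)$;*

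*ii. terminals with orthogonal vectors are always separated.*

1. Run Algorithm 1. Let $\nu=\frac1n\sum_{i\in V}P_i$.

2. **while** some vertex is unassigned

   (a) Sample $\mathbf a$ from $\nu$, and sample $\theta$ uniformly from $[0,1]$. Say that this round *captures* $i$ if $\theta\,n\,\nu(\mathbf a)<F_i(\mathbf a)$.

   (b) Form a new part from the captured vertices that are still unassigned. Label it $\mathbf a$.

3. If some terminal lies in a part whose label is bad for it, discard the partition and repeat Step 2. Otherwise return the partition.

ANALYSIS. We sample from $\nu$ by choosing a uniform vertex $i$ and then $k$ independent coordinates from $p_i$. Since $F_i\le P_i\le n\nu$, a round captures $i$ with probability $\|F_i\|_1/n\ge1/(2n)$. So Step 2 takes $O(n\log n)$ rounds in expectation.

Consider one execution of Step 2. Vertices $i$ and $j$ are separated exactly when the first round that captures at least one of them does not capture both. This happens with probability
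$$\frac{\|F_i-F_j\|_1}{\|\max(F_i,F_j)\|_1}\le2\|F_i-F_j\|_1=O(\sqrt k\Lambda)\,d(i,j).$$

The label received by $i$ has distribution $F_i/\|F_i\|_1$. For a terminal, it is bad with probability at most $1/(2\tau)$. Therefore Step 3 accepts with probability at least $1/2$, and conditioning on acceptance at most doubles each separation probability. This proves the first property. The second follows from Observation 4.1. □

A feasible solution of the nonnegative relaxation is a nonnegative representation with $d(i,j)=|v_i-v_j|^2$ and $\tau\le2m$. Running Algorithm 2 on it proves Theorem 3.1.

## 5. CORRELATION CLUSTERING AND FLOWS

In CORRELATION CLUSTERING, each pair of vertices has a cost $w^+_{ij}\ge0$ for being separated and a cost $w^-_{ij}\ge0$ for being kept together. We seek a partition of minimum total cost. The problem is equivalent to MIN MULTICUT, and its LP relaxation has gap $\Theta(\log n)$ [8, 10].

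Its nonnegative relaxation minimizes
$$\sum_{i<j}\Big(w^+_{ij}\big(1-\langle v_i,v_j\rangle\big)+w^-_{ij}\langle v_i,v_j\rangle\Big)$$
over nonnegative unit vectors whose squared distances satisfy the triangle inequality. The next theorem bounds its gap by $O(\sqrt{\log n\log^*n})$.

THEOREM 5.1. *For any $n\ge2$ such vectors, there is a random partition in which every pair $i,j$ satisfies*
$$\Pr[i,j\text{ separated}]\le\alpha\big(1-\langle v_i,v_j\rangle\big),\qquad\Pr[i,j\text{ together}]\le\alpha\langle v_i,v_j\rangle,$$
*where $\alpha=O(\sqrt{\log n\log^*n})$.*

PROOF. For each pair $i<j$ with $\varepsilon=\langle v_i,v_j\rangle\le1/2$, create two new points, anchored at $i$ and at $j$. The first receives the normalized restriction of $v_i$ to the coordinates where $v_i>v_j$. The second receives the normalized restriction of $v_j$ to the other coordinates.

The two new vectors are orthogonal. Each restriction removes squared norm at most $\varepsilon$. So each new vector has inner product at least $1-\varepsilon$ with its anchor, and squared distance at most $2\varepsilon$ from it.

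Let each original point be its own anchor, and let $\ell_x$ be the squared distance from $x$ to its anchor. For distinct points $x,y$ with anchors $i,j$, put
$$d(x,y)=3\big(\ell_x+|v_i-v_j|^2+\ell_y\big).$$
This is a semimetric, and $|v_x-v_y|^2\le d(x,y)$. Run Algorithm 2 with all points as terminals. There are at most $n^2$ of them.

The first bound follows directly. The second is trivial if $\langle v_i,v_j\rangle>1/2$. Otherwise the two new points of the pair $i,j$ are always separated. So $i$ and $j$ stay together only if one of these points is separated from its anchor, and each is at $d$-distance at most $6\varepsilon$ from its anchor. □

The dual form of our rounding is an analogue for multicuts of the expander flows of [2]. Let $T$ be the set of terminals of a MIN MULTICUT instance. Call $f:T\to\mathbb R$ *admissible* if its support contains no source–sink pair.

DEFINITION 4. *A spectral flow consists of numbers $y_i$ $(i\in T)$ and a multicommodity flow in $G$. The flow respects the capacities and sends $\varphi_{ij}\ge0$ units between terminals $i$ and $j$. We require that*
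$$\sum_{i<j}\varphi_{ij}\big(f(i)-f(j)\big)^2\ge\sum_iy_if(i)^2\quad\text{for every admissible }f.\tag{8}$$
*The value of the spectral flow is $\frac12\sum_iy_i$.*

Condition (8) is an eigenvalue bound on each principal submatrix of the flow's Laplacian that contains no source–sink pair. An ordinary flow between the source–sink pairs is a spectral flow of the same value, with $y_i=\sum_j\varphi_{ij}$. Ordinary flows can miss $OPT$ by a factor of $\Omega(\log m)$ [12].

THEOREM 5.2. *Every spectral flow has value at most $OPT$. Some spectral flow has value $\Omega\big(OPT/\sqrt{\log m\log^*m}\big)$.*

PROOF. Sum (8) over the indicators of the parts of an optimal multicut, restricted to $T$. The right side becomes $\sum_iy_i$. The left side becomes twice the flow between different parts, which is at most $2\,OPT$.

For the second claim, let $\mathcal K$ be the convex cone generated by the matrices $ff^{\top}$ with $f\ge0$ admissible. It is closed, since its section of trace 1 is the convex hull of a compact set. Let $\mathcal M$ be the compact convex set of matrices in $\mathcal K$ with unit diagonal. Define
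$$\Psi(\varphi,M)=\sum_{i<j}\varphi_{ij}(M_{ii}+M_{jj}-2M_{ij}).$$

Each $M\in\mathcal M$ is the Gram matrix of nonnegative unit vectors $v_i$ $(i\in T)$ that are orthogonal on the source–sink pairs. By LP duality, the maximum of $\Psi(\varphi,M)$ over feasible flows equals $\sum_ec_e\ell_e$ for some lengths $\ell\ge0$ such that $\mathrm{dist}_\ell(i,j)\ge|v_i-v_j|^2$ on $T$.

Apply Algorithm 2 with $d=\min(2,\mathrm{dist}_\ell)$. It shows that this maximum is at least $OPT/\alpha$, where $\alpha=O(\sqrt{\log m\log^*m})$. By the minimax theorem, a single feasible flow $\varphi$ satisfies $\Psi(\varphi,M)\ge OPT/\alpha$ for all $M\in\mathcal M$.

For $x\in\mathbb R_{\ge0}^T$, let $g(x)$ be the minimum of $\Psi(\varphi,M)$ over all $M\in\mathcal K$ with diagonal $x$. The function $g$ is finite, convex and positively homogeneous. Let $y$ be a subgradient of $g$ at $\mathbf 1$. Then $g(x)\ge\langle y,x\rangle$ for all $x\ge0$, and $\sum_iy_i=g(\mathbf 1)\ge OPT/\alpha$.

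Taking $M=ff^\top$ proves (8) for admissible $f\ge0$. The general case follows because passing to absolute values does not increase the left side of (8). □

## 6. INTEGRALITY GAP FOR THE NONNEGATIVE RELAXATION

As in [1], our example is the hypercube. Its source–sink pairs, however, are the nearly antipodal pairs of vertices.

THEOREM 6.1. *The nonnegative relaxation has integrality gap $\Omega(\sqrt{\log n})$ on a family of instances with unit capacities and $\log m=\Theta(\log n)$. This remains true if the squared distances must embed isometrically in $\ell_1$.*

PROOF. Let $G$ be the hypercube graph on $\{-1,1\}^q$, where $q$ is large and $n=2^q$. Two vertices form a source–sink pair if they agree in at most $\sqrt q$ coordinates. Thus $n/2\le m\le n^2$.

We first construct the vectors. Write $a\circ x$ for the coordinatewise product, and define
$$f(x)=\Big(\frac{x_1+\dots+x_q}{\sqrt q}-1\Big)_+,\qquad v_x(a)=\frac{f(a\circ x)}{\sqrt{n\,\mathbb Ef^2}}\quad\big(a\in\{-1,1\}^q\big).$$
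By the central limit theorem, $\mathbb Ef^2=\Omega(1)$. The $v_x$ are nonnegative unit vectors.

If $v_x(a)$ and $v_y(a)$ are both positive, then $\sum_ra_r(x_r+y_r)>2\sqrt q$. In that case $x$ and $y$ agree in more than $\sqrt q$ coordinates. So source–sink pairs receive orthogonal vectors.

Expanding $f$ in the characters $\chi_U(x)=\prod_{r\in U}x_r$ gives
$$|v_x-v_y|^2=\frac1{\mathbb Ef^2}\sum_U\hat f(U)^2\big(\chi_U(x)-\chi_U(y)\big)^2.$$
This is a nonnegative combination of cut semimetrics. It therefore embeds in $\ell_1$ and satisfies the triangle inequality. Along an edge, $f$ changes by at most $2/\sqrt q$. Hence each of the $qn/2$ edges costs $O(1/q)$, and the solution has value $O(n)$.

Now let $C$ be a part of a multicut, and let $\delta(C)$ be the set of edges leaving it. We show that $|\delta(C)|\ge\sqrt q\,|C|$ by a standard martingale argument. Let $\rho$ denote Hamming distance, and put
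$$g(x)=\rho(-x,C)-\rho(x,C).$$
The function $g$ is odd, so $\mathbb Eg=0$. It changes by at most 2 along an edge. Any two points of $C$ agree in more than $\sqrt q$ coordinates, so $g>\sqrt q$ on $C$.

For a function $h$ on the cube, consider the martingale differences
$$D_rh=\mathbb E\Big[\tfrac12\big(h(x)-h(x^{(r)})\big)\ \Big|\ x_1,\dots,x_r\Big],$$
where $x^{(r)}$ is $x$ with coordinate $r$ flipped. We have $|D_rg|\le1$. Also, $n\,\mathbb E|D_r\mathbf 1_C|$ is at most the number of edges of $\delta(C)$ in direction $r$. By the orthogonality of martingale differences,
$$\sqrt q\,|C|\le n\,\mathbb E[\mathbf 1_C\,g]=n\sum_{r=1}^q\mathbb E[D_r\mathbf 1_C\cdot D_rg]\le|\delta(C)|.$$

Summing over the parts gives $OPT\ge n\sqrt q/2$. The gap is therefore $\Omega(\sqrt q)$. □

## 7. REFERENCES

[1] A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In *STOC*, pages 573–581, 2005.

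[2] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 56(2), 2009.

[3] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 2, 1992.

[4] B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev, and D. Steurer. Rounding parallel repetitions of unique games. In *FOCS*, 2008.

[5] A. Berman and N. Shaked-Monderer. *Completely Positive Matrices*. World Scientific, 2003.

[6] T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 109, 1985.

[7] A. Chang, A. Naor, and K. Ren. Random zero sets with local growth guarantees. Preprint, 2024.

[8] M. Charikar, V. Guruswami, and A. Wirth. Clustering with qualitative information. *J. Comput. Syst. Sci.*, 71(3), 2005.

[9] E. Chlamtac, K. Makarychev, and Y. Makarychev. How to play unique games using embeddings. In *FOCS*, 2006.

[10] E. Demaine, D. Emanuel, A. Fiat, and N. Immorlica. Correlation clustering in general weighted graphs. *Theor. Comput. Sci.*, 361, 2006.

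[11] A. Erschler and A. Karlsson. Homomorphisms to $\mathbb R$ constructed from random walks. *Ann. Inst. Fourier*, 60(6), 2010.

[12] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 25(2), 1996.

[13] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42(6), 1995.

[14] H. Hatami, A. Magen, and E. Markakis. Integrality gaps of semidefinite programs for Vertex Cover and relations to $\ell_1$ embeddability of negative type metrics. arXiv:cs/0601011.

[15] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49(5), 2002.

[16] K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Math. Program.*, 39, 1987.

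[17] A. Naor. Comparison of metric spectral gaps. *Anal. Geom. Metr. Spaces*, 2, 2014.

[18] A. Naor, Y. Peres, O. Schramm, and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 134(1), 2006.

[19] A. Naor and R. Young. Vertical perimeter versus horizontal perimeter. *Ann. of Math.*, 188(1), 2018.

[20] OpenAI. Near-square-root logarithmic integrality gaps for uniform sparsest cut. Preprint, github.com/openai/math, 2026.

[21] S. Oveis Gharan and L. Trevisan. ARV on Abelian Cayley graphs. Post on the blog *in theory*, 2021.

[22] N. Th. Varopoulos. Long range estimates for Markov chains. *Bull. Sci. Math.*, 109, 1985.

## APPENDIX

## A. PROOF OF LEMMA 4.2

Let $g_t^x(i)=\Pr[X_t=i\mid X_0=x]/\pi_i$. This density is positive for $t>0$. Reversibility gives $\partial_tg_t^x=-\mathcal Lg_t^x$, and stationarity gives $\sum_x\pi_xg^x_t(i)=1$. Define
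$$D(t)=\sum_{x,i}\pi_x\pi_i\,g_t^x(i)\,d(x,i),\qquad I(t)=\sum_{x,i}\pi_x\pi_i\,g_t^x(i)\ln g_t^x(i).$$
Thus $D(t)=\mathbb E\,d(X_0,X_t)$, and $I(t)$ is the mutual information of $X_0$ and $X_t$. Both functions are continuous for $t\ge0$ and smooth for $t>0$. Moreover $D(0)=0$, $I(0)=H(\pi)$, and $I(t)\ge0$.

Differentiating and using $|d(x,i)-d(x,j)|\le d(i,j)$, we get
$$D'(t)\le\sum_x\pi_x\sum_{i<j}w_{ij}\,|g_t^x(i)-g_t^x(j)|\,d(i,j),$$
$$-I'(t)=\sum_x\pi_x\sum_{i<j}w_{ij}\big(g_t^x(i)-g_t^x(j)\big)\big(\ln g_t^x(i)-\ln g_t^x(j)\big).$$

The logarithmic mean is at most the arithmetic mean, so for $a,b>0$,
$$(a-b)^2\le(a-b)(\ln a-\ln b)\cdot\frac{a+b}2.$$
Combining this with Cauchy–Schwarz gives
$$D'(t)\le\sqrt{-I'(t)}\,\Big(\sum_x\pi_x\sum_{i<j}w_{ij}\frac{g_t^x(i)+g_t^x(j)}2\,d(i,j)^2\Big)^{1/2}=\sqrt{-I'(t)\,Q}.$$

Integrating over $[0,1]$ and applying Cauchy–Schwarz once more, we conclude that
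$$D(1)\le\sqrt{Q\,\big(I(0)-I(1)\big)}\le\sqrt{Q\,H(\pi)}.\qquad\square$$
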